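\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper]{geometry}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hk}{\widehat{\kappa}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Closed-Form Power and Information Bounds for Subvector Inference with Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the linear instrumental variables model, the power that a subvector test can reach with weakly identified nuisance coefficients has been bounded numerically, by \citet*{GKM} for one such coefficient and by \citet{HW} for two. Under normal homoskedastic errors with known covariance, this paper derives two finite-sample bounds in closed form, for any number of nuisance coefficients and any identification strength. The first limits the power of tests based on the Wishart matrix behind the subvector Anderson-Rubin statistic, provided they are similar or, more generally, conditionally valid. It is a chi-square tail probability with random degrees of freedom. The second is exact and needs no invariance. The most informative moment function that is free of the nuisance parameters retains the fraction $\E(1-\sum_j E_j/\kappa_j)_+$ of the classical information, where the $\kappa_j$ are the nuisance concentration eigenvalues and the $E_j$ are independent unit exponentials. Near the null, both bounds extend to tests that only control size, once power is averaged over an open set of nuisance values. With many samples that share a scalar coefficient but not their nuisance parameters, tests built from determinants come arbitrarily close to the local average-power envelope of all valid tests. The information in that envelope tends to the closed form as the heterogeneity across samples shrinks.
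\end{abstract}

\noindent{\small\textbf{JEL Classification:} C12, C26.}

\noindent{\small\textbf{Keywords:} Weak Instruments, Subvector Inference, Power Bound, Efficiency Bound, Noncentral Wishart Distribution, Incidental Parameters.}

\section{Introduction}

In the homoskedastic linear instrumental variables model, the subvector \citet{AR} ($AR$) statistic is the smallest eigenvalue of a noncentral Wishart matrix. \citet*{GKMC} proved that chi-square critical values control its size however weakly the $m_W$ coefficients not under test are identified. \citet*{GKM} (GKM) gained power by letting the critical value depend on the largest eigenvalue. \citet{HW} (HW) gain more by using the second-smallest, which they regard as the right indicator of identification strength. To see how much power remains to be gained, both papers apply the numerical method of \citet*{EMW}. GKM do so for $m_W=1$. HW reach three configurations with $m_W=2$, and leave higher dimensions open.

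Two questions lie behind this work. How much can be learned about the coefficients under test when the others are weakly identified? And which function of the concentration eigenvalues $\kappa_1,\ldots,\kappa_{m_W}$ determines the answer? The classical information matrix $\I$ is of no help here, because it does not change when the first stage of the nuisance regressors is scaled towards zero.

Our main result answers both questions exactly for moment functions, that is, statistics with mean zero under the null for all values of the nuisance parameters. In the normal model with known covariance, the largest information that a moment function can carry is
\begin{equation}
\I\cdot\E\Big(1-\sum_{j=1}^{m_W}E_j/\kappa_j\Big)_+ ,\label{eq:intro}
\end{equation}
where the $E_j$ are independent unit exponentials. This is a finite-sample identity, valid for any number of instruments and any $m_W$. For $m_W=1$ the factor is $1-(1-e^{-\kappa_1})/\kappa_1$. In general the weaknesses of the different directions add up, so no single eigenvalue determines the loss.

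Our second result is a power bound. We show that a noncentral Wishart matrix can be generated like one that satisfies the null, except that a single chi-square variable receives a random number $2J$ of extra degrees of freedom. The distribution of $J$ is explicit. It follows that a test based on this matrix has power at most $\P(\chi^2_{d+2J}>\chi^2_{d,1-\alpha})$, where $d$ is the usual degrees of freedom, if it has level $\alpha$ conditionally on the sufficient statistic for the first stage. Similar tests, unbiased tests and the chi-square subvector $AR$ test meet this last requirement. The bound can be simulated in any dimension, without hypergeometric functions of matrix argument. It is asymptotically sharp when $d$ is fixed and the nuisance eigenvalues diverge, also if $m_W$ grows so fast that the power loss persists.

A test that only controls size can trade power between nuisance values, and we do not claim that it obeys these bounds at a fixed alternative. We show that such trading gains nothing near the null once power is averaged over an open set of nuisance values, however small. We also treat many independent samples that share a scalar coefficient of interest and have their own nuisance parameters. There we obtain the local average-power envelope of all asymptotically valid tests, and feasible tests that come arbitrarily close to it. Its information tends to (\ref{eq:intro}) as the samples become homogeneous.

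For one endogenous regressor and no nuisance coefficients, power envelopes for invariant similar tests are due to \citet*{AMS}, building on \citet{Moreira}. \citet{Kleibergen} and \citet{LB} propose subvector tests designed to be efficient under strong identification. \citet{Kaji} defines efficiency under weak identification through Rao-Blackwellisation. Our information criterion is that of \citet{Godambe}. Projecting the score off all null likelihood ratios goes back to \citet{SM} and \citet{WL}; see also \citet{Bonhomme} and \citet*{BJW}. The contribution here is to evaluate this infinite-dimensional projection. The algebra used for that purpose appears in the analysis by \citet{OW} of rank tests for quantum states, and the zonal expansions are those of \citet{Constantine} and \citet{James}. We are not aware of earlier statements of either bound.

Section \ref{sec:fs} sets out the model, derives the two bounds and extends them to tests that only control size. Section \ref{sec:many} deals with many samples and Section \ref{sec:conc} concludes. The longer proofs are in the Appendix.

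\section{Finite Sample Analysis}
\label{sec:fs}

The model is that of GKM and HW,
\[
y=X\beta+W\gamma+\varepsilon,\qquad X=Z\Pi_X+V_X,\qquad W=Z\Pi_W+V_W .
\]
Here $X$ is $n\times m_X$, $W$ is $n\times m_W$ with $m_W\ge1$, and $Z$ is a fixed $n\times k$ matrix of rank $k$. Write $p=m_W+1$ and $d=k-m_W\geq1$. A column of $X$ may be exogenous. It is then a column of $Z$, and its column of $\Pi_X$ is known. Let $X_e$ collect the other columns of $X$, if any. We test
\[
H_0:\beta=\beta_0\quad\text{against}\quad H_1:\beta\neq\beta_0
\]
at level $\alpha\in(0,1)$. Put $y_0=y-X\beta_0$ and $\delta=\beta-\beta_0$. The nuisance parameter $\eta=(\gamma,\Pi_W,\Pi_{X_e})$ is unrestricted.

Throughout, the rows of the reduced-form errors of $(y_0,W,X_e)$ are i.i.d.\ normal with mean zero and a known positive definite covariance matrix, which is held fixed as $(\delta,\eta)$ varies. Let $\Omega_0$ be its block for $(y_0,W)$, and define
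\begin{align*}
\Xi&=(Z'Z)^{-1/2}Z'(y_0,W)\,\Omega_0^{-1/2},\\
\M&=\E\,\Xi=(Z'Z)^{1/2}(\Pi_X\delta+\Pi_W\gamma,\ \Pi_W)\,\Omega_0^{-1/2}.
\end{align*}
Then $\Xi'\Xi\sim\mathcal{W}_p(k,I_p,\M'\M)$. Its eigenvalues are $\hk_1\geq\ldots\geq\hk_p$, and $\hk_p$ is the subvector $AR$ statistic. The eigenvalues of $\M'\M$ are $\kappa_1\geq\ldots\geq\kappa_p$. Under $H_0$, $\kappa_p=0$ and the others are the concentration eigenvalues of GKM.

Let $\Xi_X$ be $(Z'Z)^{-1/2}Z'X_e$, orthogonalised against $\Xi$ and standardised with the known covariance. The matrix $D=(\Xi,\Xi_X)$ is sufficient, so it is enough to consider statistics and tests that are functions of $D$. Its entries are independent normal with unit variance. Its mean $\mu(\delta,\eta)$ is affine in $\delta$ and polynomial in $\eta$, and the null means $\mu(0,\eta)$ are dense in the cone
\[
\C=\{(\M,\M_X):\rank\M<p\}.
\]
We write $P_A$ and $\E_A$ when $D$ has mean $A$, and $\E_{\delta,\eta}$ when $A=\mu(\delta,\eta)$. If $\psi(D)$ is square integrable under one $P_A$, then $A\mapsto\E_A\psi$ is an entire function. Matrix norms and inner products are Frobenius, $M_A=I-A(A'A)^+A'$, and $\varphi$, $\Phi$ and $z_{1-\alpha}$ are the standard normal density, cdf and quantile.

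\subsection{Conditional Level}

Under $H_0$ we have $\M v=0$ for the unit vector
\[
v=\Omega_0^{1/2}(1,-\gamma')'/\sqrt{\sigma_{\varepsilon\varepsilon}},\qquad \sigma_{\varepsilon\varepsilon}=(1,-\gamma')\Omega_0(1,-\gamma')'.
\]
As $\gamma$ varies, $\pm v$ covers almost all of the unit sphere. Complete $v$ to an orthogonal matrix $(v,v_\perp)$, and set
\[
S=\Xi v,\qquad T=\Xi v_\perp,\qquad q=S'M_TS .
\]
Under $H_0$ and for given $\gamma$, $S\sim\N(0,I_k)$ is independent of $(T,\Xi_X)$, which is complete and sufficient for the first-stage coefficients.

We say that a test $\phi$ has \emph{conditional level} $\alpha$ if, under $H_0$ and for every $\gamma$,
\begin{equation}
\E(\phi\mid T,\Xi_X)\leq\alpha\quad\text{a.s.}\label{eq:cond}
\end{equation}
This is the conditioning of \citet{Moreira}. By completeness, similar tests satisfy (\ref{eq:cond}) with equality. So do unbiased tests, which are similar by continuity. The projection of any similar test of $(\beta,\gamma)$ has conditional level $\alpha$. So does the chi-square subvector $AR$ test, because $\hk_p\leq\min_b\|\Xi(v+v_\perp b)\|^2=q$ and $q\sim\chi^2_d$ given $(T,\Xi_X)$. We do not assert (\ref{eq:cond}) for the GKM and HW tests. Theorem \ref{thm:power} below applies to them with $\alpha$ replaced by the supremum of their conditional rejection probabilities.

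\subsection{Power Bound}

Let $\zeta_1,\zeta_2,\ldots$ be independent $\N(0,I_p)$ vectors, and define
\begin{equation}
J=\max\Big\{r\geq0:\ \sum_{i=1}^{2r}\zeta_i\zeta_i'\preceq\diag(\kappa_1,\ldots,\kappa_p)\Big\},\label{eq:J}
\end{equation}
where $\preceq$ is the positive semidefinite order. In dimension one, $J$ is the Poisson variable in the usual mixture representation of a noncentral chi-square. The next result is the matrix version of that representation.

\begin{prop}\label{prop:rep}
Let $\kappa_p>0$. There is a joint distribution of a unit vector $v$, a $k\times m_W$ matrix $T$, a $k$-vector $S$ and an integer $J$ with the following properties.
\begin{enumerate}
\item[(i)] $J$ is distributed as in (\ref{eq:J}), and $(v,T)$ has a density.
\item[(ii)] Given $(v,T,J)$, the density of $S$ is proportional to $(S'M_TS)^J\exp(-S'S/2)$.
\item[(iii)] $\Xi^*=Sv'+Tv_\perp'$ satisfies $\Xi^{*\prime}\Xi^*\sim\mathcal{W}_p(k,I_p,\M'\M)$.
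\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:rep}.
\end{proof}

Given $(v,T,J)$, the alternative thus differs from the null only in that $q$ has $d+2J$ degrees of freedom instead of $d$.

\begin{thm}\label{thm:power}
Let $\phi$ depend on the data only through $\Xi'\Xi$, for instance through its eigenvalues, and have conditional level $\alpha$. Then at every parameter value
\begin{equation}
\E\,\phi\ \leq\ \bar\pi(\kappa):=\P\big(\chi^2_{d+2J}>\chi^2_{d,1-\alpha}\big).\label{eq:bound}
\end{equation}
\end{thm}
\begin{proof}
If $\kappa_p=0$, then $J=0$, and $\E\phi\le\alpha$ holds on all of $\C$ by continuity. Otherwise evaluate $\phi$ at $\Xi^*$ and condition on $(v,T,J)$. By (\ref{eq:cond}) and (i), $\phi$ is almost surely a level $\alpha$ test of $S\sim\N(0,I_k)$. By (ii), the likelihood ratio of the actual law of $S$ to this one is proportional to $q^J$. The Neyman-Pearson lemma bounds the conditional power by that of $\mathbf{1}[q>\chi^2_{d,1-\alpha}]$, and $q\sim\chi^2_{d+2J}$ under (ii). Now take expectations.
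\end{proof}

The matrices $AA'$ and $A'A$ have the same largest eigenvalue. Hence, for $\kappa_p>0$ and $r\geq1$,
\begin{equation}
\P(J\geq r)=\P\Big(\sum_{j=1}^p\xi_j\xi_j'/\kappa_j\preceq I_{2r}\Big),\qquad \xi_j\overset{i.i.d.}{\sim}\N(0,I_{2r}).\label{eq:Jdual}
\end{equation}
So $\bar\pi$ increases in every $\kappa_j$. An infinite $\kappa_j$ drops out of (\ref{eq:Jdual}), which parallels the reduction of dimension in Proposition 1 of HW. If only $\kappa_p$ is finite, $\bar\pi$ is the noncentral chi-square power of the $AR$ test under strong identification.

We do not claim that $\bar\pi$ is attained at finite $\kappa$. It is attained in the following limits.

\begin{prop}\label{prop:sharp}
Take a sequence of models with $d$ fixed and $m_W$ fixed or growing, such that $\kappa_{p-1}\to\infty$, $\kappa_p\to b\in(0,\infty)$ and $\sum_{j<p}1/\kappa_j\to\tau\in[0,\infty)$. Then
\[
\bar\pi(\kappa)\to\P\big(\chi^2_d\big((1-\tau)_+b\big)>\chi^2_{d,1-\alpha}\big),
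\]
where $\chi^2_d(\cdot)$ is noncentral chi-square. There are eigenvalue tests with conditional level $\alpha$ whose power has the same limit.
\end{prop}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

\subsection{Information Bound}

We now allow any use of the data, including $X$ and the directions of the instruments. Call $\psi$ a \emph{moment function} if $\E_{0,\eta}\psi=0$ for every $\eta$. Examples are the $p\times p$ minors of $\Xi$, and $\phi-\alpha$ for a similar test $\phi$. The classical information for $\beta$ at $(0,\eta)$ is
\[
\I=\Pi_X'Z'M_{Z\Pi_W}Z\Pi_X/\sigma_{\varepsilon\varepsilon}.
\]
With independent unit exponentials $E_j$ and the convention $1/0=\infty$, define
\[
B(\kappa)=\P\Big(\sum_{j=1}^{p}E_j/\kappa_j\leq1\Big),\qquad
\omega(\kappa)=\E\Big(1-\sum_{j=1}^{m_W}E_j/\kappa_j\Big)_+ .
\]

\begin{thm}\label{thm:info}
Let the maxima run over all nonzero moment functions that are square integrable at the parameter value concerned.
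\begin{enumerate}
\item[(i)] At every $(\delta,\eta)$,
\[
\max_\psi\ \frac{(\E_{\delta,\eta}\psi)^2}{\E_{\delta,\eta}\psi^2}=B(\kappa).
\]
\item[(ii)] At every $(0,\eta)$, and for every $h\in\R^{m_X}$,
\[
\max_\psi\ \frac{\big(\frac{\partial}{\partial t}\E_{th,\eta}\psi\,\big|_{t=0}\big)^2}{\E_{0,\eta}\psi^2}=\omega(\kappa)\,h'\I h .
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:info}.
\end{proof}

Like a point-optimal test, the maximiser depends on the point at which it is to be best, but it is a valid moment function everywhere. For scalar $\beta$, the ratio in (ii) is the inverse of the sandwich variance. Weak identification of $\gamma$ therefore inflates the best such variance by exactly $1/\omega(\kappa)$, whatever the number of instruments.

The factor $\omega$ increases in each $\kappa_j$, and Jensen's inequality gives $\omega\geq1-\sum_{j\le m_W}1/\kappa_j$. When all $m_W$ eigenvalues equal $\kappa$, we have $\omega=\E(N-m_W)_+/\kappa$ with $N$ Poisson of mean $\kappa$. Table \ref{tab:omega} lists some values. If the smallest nuisance eigenvalue is 10, then 90\% of the information survives when the others are infinite, and 12.5\% when there are ten of that size.

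\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
\toprule
 & \multicolumn{5}{c}{$m_W$}\\
$\kappa$ & 1 & 2 & 3 & 5 & 10\\
\midrule
2 & 0.568 & 0.271 & 0.109 & 0.011 & 0.000\\
5 & 0.801 & 0.609 & 0.434 & 0.175 & 0.004\\
10 & 0.900 & 0.800 & 0.700 & 0.504 & 0.125\\
25 & 0.960 & 0.920 & 0.880 & 0.800 & 0.600\\
\bottomrule
\end{tabular}
\caption{\label{tab:omega}Fraction $\omega$ of the classical information that is retained when $\kappa_1=\ldots=\kappa_{m_W}=\kappa$.}
\end{table}

Part (i) limits the power of every similar test, invariant or not.

\begin{cor}\label{cor:sim}
Let $\kappa_p>0$ and $B=B(\kappa)$. The power $\pi$ of any similar test satisfies
\[
(1-B)(\pi-\alpha)^2\leq B\,\pi(1-\pi).
\]
For $\alpha=1/2$, the power envelope of similar tests lies between $1-\frac12\sqrt{1-B}$ and $\frac12+\frac12\sqrt B$.
\end{cor}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:info}(i) with $\psi=\phi-\alpha$, since $\E\psi^2\leq(\pi-\alpha)^2+\pi(1-\pi)$. For the lower bound, let $\M=UKO'$ be a singular value decomposition of the alternative, with $K$ of size $p\times p$, and reject when $\det(U'\Xi O)>0$. By Lemma \ref{lem:sign} in the Appendix, this test is similar at level $1/2$. Its power is $1-\frac12\P(R>1)$, where $R=\sum_ju_j^2/\kappa_j$ for independent standard normal $u_j$. The average of two independent copies of $R$ is distributed as $\sum_jE_j/\kappa_j$, so $\P(R>1)^2\leq1-B$.
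\end{proof}

At level $1/2$, similar tests can thus be consistent if and only if $B\to1$. At any level, suppose that $\kappa_p\to\infty$ while $\sum_{j\le p}1/\kappa_j$ tends to a limit above one. Then $B\to0$ by Chebyshev's inequality. The power of every similar test tends to $\alpha$, although all the noncentrality eigenvalues diverge.

\subsection{Tests That Only Control Size}

The numerical bounds of GKM and HW concern all eigenvalue tests of level $\alpha$, at point alternatives. If the point is replaced by a weight function over the nuisance parameters, our bounds hold near the null without any conditioning or similarity requirement. Call a probability distribution \emph{spread} if its support is compact and has nonempty interior.

\begin{thm}\label{thm:valid}
\begin{enumerate}
\item[(i)] Let $F$ be a spread distribution of $\eta$, and let $h\in\R^{m_X}$. As $t\downarrow0$,
\[
\sup_\phi\int\E_{th,\eta}\phi\,dF\ \leq\ \alpha+t\,\varphi(z_{1-\alpha})\int\sqrt{\omega(\kappa)\,h'\I h}\,dF+o(t),
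\]
where the supremum is over all tests of level $\alpha$, and $\kappa$ is evaluated at $(0,\eta)$.
\item[(ii)] Let $F$ be a spread distribution of $(\kappa_1,\ldots,\kappa_{m_W})$ with support in $(0,\infty)^{m_W}$. As $\kappa_p\downarrow0$,
\[
\sup_\phi\int\E_\kappa\phi\,dF\ \leq\ \int\bar\pi(\kappa)\,dF+o(\kappa_p),
\]
where the supremum is over all tests of level $\alpha$ based on $(\hk_1,\ldots,\hk_p)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:valid}.
\end{proof}

A one-sided normal test with information $h'\I h$ has slope $\varphi(z_{1-\alpha})\sqrt{h'\I h}$. Part (i) is the average of this slope with the information multiplied by $\omega(\kappa)$.

\section{Feasible Tests and Asymptotic Power with Many Samples}
\label{sec:many}

An information bound turns into an exact power envelope when the experiment is replicated. Suppose that $D_1,\ldots,D_G$ come from $G$ independent samples as in Section \ref{sec:fs}, such as sites or markets. They have the same $Z'Z$, the same reduced-form covariance and a common scalar $\beta$. Each has its own nuisance parameter $\eta_g$, so every $\gamma_g$ stays weakly identified as $G\to\infty$.

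For a distribution $F$ of $\eta$ with compact support, define
\begin{equation}
I(F)=\sup_\psi\ \frac{\big(\int\frac{\partial}{\partial\delta}\E_{\delta,\eta}\psi\,\big|_{\delta=0}\,dF\big)^2}{\int\E_{0,\eta}\psi^2\,dF},\label{eq:IF}
\end{equation}
where $\psi$ runs over the moment functions for which the denominator is finite and positive.

The following test uses no knowledge of $F$. Fix $L\geq p$, and let $\mathcal{P}_L$ be the space of polynomials in $\mu$ of degree at most $L$ that vanish on $\C$. It is spanned by products of a $p\times p$ minor of $\M$ and a monomial \citep{BV}. For a polynomial $f$, form $\psi_f(D)$ by replacing each power $\mu_{ij}^r$ with the Hermite polynomial $He_r(D_{ij})$. Then $\E_\mu\psi_f=f(\mu)$, so $\psi_f$ is a moment function whenever $f\in\mathcal{P}_L$.

The derivative $\partial\mu/\partial\delta$ is linear in $\Pi_X$, which is either known or linear in $\mu$. Hence $\dot f=\partial f(\mu)/\partial\delta$ is also a polynomial in $\mu$. Let the vectors $\Psi_g$ and $\dot\Psi_g$ collect $\psi_f(D_g)$ and $\psi_{\dot f}(D_g)$ over a basis of $\mathcal{P}_L$. With $G_1=\lfloor\sqrt G\rfloor$, put
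\[
\widehat w=\Big(\sum_{g\leq G_1}\Psi_g\Psi_g'\Big)^{-1}\sum_{g\leq G_1}\dot\Psi_g,\qquad
\phi_L=\mathbf{1}\Bigg[\frac{\sum_{g>G_1}\widehat w'\Psi_g}{\big(\sum_{g>G_1}(\widehat w'\Psi_g)^2\big)^{1/2}}>z_{1-\alpha}\Bigg].
\]
If $\widehat w$ is zero or undefined, replace it with a fixed nonzero vector.

\begin{thm}\label{thm:many}
Let $F$ be spread and $h>0$. Evaluate power at $\delta=h/\sqrt G$, averaged over $\eta_1,\ldots,\eta_G$ drawn independently from $F$, and let $G\to\infty$.
\begin{enumerate}
\item[(i)] If a sequence of tests has asymptotic level $\alpha$ uniformly over all $\eta_1,\ldots,\eta_G$ in the support of $F$, then the limit superior of its power is at most $\Phi\big(h\sqrt{I(F)}-z_{1-\alpha}\big)$.
\item[(ii)] The null rejection probability of $\phi_L$ tends to $\alpha$ uniformly over $\eta_1,\ldots,\eta_G$ in any bounded set. Its power tends to $\Phi\big(h\sqrt{I_L(F)}-z_{1-\alpha}\big)$, where $I_L(F)\uparrow I(F)$ as $L\to\infty$.
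\item[(iii)] $I(F)\leq\int\omega(\kappa)\I\,dF$. If the support of $F$ shrinks to a point $\eta_0$, then $I(F)$ tends to the value of $\omega(\kappa)\I$ at $\eta_0$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:many}.
\end{proof}

Part (i) imposes neither similarity nor invariance. The loss in Table \ref{tab:omega} is therefore borne by every valid test as soon as the nuisance parameters may differ across samples, by however little.

\section{Concluding Remarks}
\label{sec:conc}

For the normal homoskedastic model with known covariance, we have expressed the cost of weakly identified nuisance coefficients in closed form. The best moment function keeps exactly the fraction $\omega(\kappa)$ of the classical information. Conditionally valid tests based on the Wishart matrix have power at most $\bar\pi(\kappa)$. Both quantities depend on all the concentration eigenvalues, through a random sum of their reciprocals. This makes $\omega(\kappa)$ a natural scalar measure of identification strength for subvector inference. We have not determined the exact envelope of all level $\alpha$ tests at a fixed alternative, nor the analogue of $\omega$ under general heteroskedasticity.

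\section*{Appendix}
\renewcommand{\thesection}{A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}\setcounter{subsection}{0}

\subsection{Proof of Proposition \ref{prop:rep}}
\label{app:rep}

Let $\lambda=(\lambda_1\geq\ldots\geq\lambda_p\geq0)$ run over partitions, with $|\lambda|=\sum_j\lambda_j$ and $\lambda_{p+1}=0$. Let $C_\lambda$ be the zonal polynomials, $(a)_\lambda$ the generalised Pochhammer symbol, and $a_0=(p+1)/2$. We use the following facts from \citet[Ch.~7]{Muirhead} and \citet[Ch.~XI]{FK}. For positive definite $A$ and $R$, $\sum_\lambda C_\lambda(A)/|\lambda|!=e^{\tr A}$, and
\begin{gather}
C_\lambda^*(A):=\frac{C_\lambda(A)}{C_\lambda(I_p)}=\int_{O(p)}\prod_{j=1}^p\det(H_j'AH_j)^{\lambda_j-\lambda_{j+1}}\,dH,\label{eq:z1}\\
\int_{A\succ0}e^{-\tr RA}\,\frac{C_\lambda(A)}{|\lambda|!}\,dA=\Gamma_p(a_0)\det(R)^{-a_0}\,d_\lambda\,C^*_\lambda(R^{-1}).\label{eq:z2}
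\end{gather}
Here $H_j$ holds the first $j$ columns of $H$, $dH$ is the Haar probability measure, and
\[
d_\lambda=\frac{(a_0)_\lambda C_\lambda(I_p)}{|\lambda|!}=\prod_{i<j}\frac{2\lambda_i-2\lambda_j+j-i}{j-i}.
\]

\emph{The representation.} Put $\Lambda=\M'\M$. Let $\Xi^*$ be $\Xi$ multiplied on the left by an independent Haar orthogonal matrix, so that (iii) holds. Relative to the law of a standard normal matrix, $\Xi^*$ has density \citep[Theorem 7.4.1]{Muirhead}
\[
e^{-\tr\Lambda/2}\sum_\lambda\frac{C_\lambda(\Lambda^{1/2}x'x\Lambda^{1/2}/4)}{(k/2)_\lambda\,|\lambda|!},\qquad x\in\R^{k\times p}.
\]
By Theorem 7.2.7 there, the term indexed by $\lambda$ integrates to
\begin{equation}
e^{-\tr\Lambda/2}\,C_\lambda(\Lambda/2)/|\lambda|!.\label{eq:weights}
\end{equation}
Insert (\ref{eq:z1}) in the density. All terms are nonnegative, so they define a joint law of $(\lambda,H,\Xi^*)$ under which $\lambda$ has the probabilities (\ref{eq:weights}) and $(H,\Xi^*)$ has a density.

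Let $v$ be the unit vector in the direction of $\Lambda^{-1/2}$ times the last column of $H$. Put $S=\Xi^*v$ and $T=\Xi^*v_\perp$. Then $(v,T)$ has a density. For $j<p$ the columns of $\Lambda^{1/2}H_j$ are orthogonal to $v$, so the $j$th factor in (\ref{eq:z1}) depends on $\Xi^*$ only through $T$. The last factor is proportional to
\[
\det(\Xi^{*\prime}\Xi^*)^{\lambda_p}=\det(T'T)^{\lambda_p}(S'M_TS)^{\lambda_p}.
\]
This gives (ii) with $J=\lambda_p$.

\emph{The law of $\lambda_p$.} Let $g_\lambda(A)=\mathbf{1}[A\succ0]\,C_\lambda(A)/|\lambda|!$, and let $\lambda+r$ be $\lambda$ with $r$ added to each of its $p$ parts. We have $d_{\lambda+r}=d_\lambda$ and $C^*_{\lambda+r}(A)=\det(A)^rC^*_\lambda(A)$. By (\ref{eq:z2}), the Laplace transform of $g_{\lambda+r}$ is therefore $\det(R)^{-r}$ times that of $g_\lambda$. For $U=\frac12\sum_{i=1}^{2r}\zeta_i\zeta_i'$ we have $\E\,e^{\tr U-\tr RU}=\det(R)^{-r}$. By uniqueness of Laplace transforms,
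\[
g_{\lambda+r}(A)=\E\big[e^{\tr U}g_\lambda(A-U)\big]\quad\text{for almost every }A.
\]
Summing over $\lambda$ gives $\sum_{\lambda_p\geq r}g_\lambda(A)=e^{\tr A}\,\P(U\prec A)$. Both sides are continuous on $A\succ0$, so the identity holds at $A=\Lambda/2$. Together with (\ref{eq:weights}), it gives $\P(\lambda_p\geq r)=\P(2U\prec\Lambda)$. By rotation invariance of $U$, this is the law (\ref{eq:J}). \qed

\subsection{Proof of Proposition \ref{prop:sharp}}
\label{app:sharp}

We need a formula for the sign of a Gaussian determinant, which follows from a standard degree argument.

\begin{lem}\label{lem:sign}
Let $K$ be a fixed $m\times m$ matrix, and let the $m\times m$ matrix $N$ and the $m$-vector $u$ be standard normal. Then $\E\sgn\det(K+N)$ is zero if $K$ is singular, and equals $\sgn(\det K)\,\P(\|K^{-1}u\|<1)$ otherwise.
\end{lem}
\begin{proof}
If $Kv=0$ for a unit vector $v$, multiplying $K+N$ on the right by $I-2vv'$ preserves its law and reverses the sign of its determinant. Let $K$ be nonsingular. The case $m=1$ is immediate, so let $m\ge2$. For nonsingular $A$, the angular Gaussian density $|\det A|\,\|Av\|^{-m}$ integrates to one against the uniform distribution $dv$ on the sphere. Choosing $v_\perp$ with $\det(v,v_\perp)=1$, we get
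\[
\sgn\det A=\int\det(Av,Av_\perp)\,\|Av\|^{-m}dv .
\]
For $A=K+N$ the columns of $(Av,Av_\perp)$ are independent. Multilinearity and Fubini's theorem, which applies because $\E\|Kv+u\|^{1-m}$ is bounded, give
\[
\E\sgn\det(K+N)=\E\int\det(Kv+u,Kv_\perp)\,\|Kv+u\|^{-m}dv .
\]
The inner integral is Kronecker's formula for the winding number about the origin of the ellipsoid $v\mapsto Kv+u$. It equals $\sgn\det K$ if $\|K^{-1}u\|<1$, and zero if $\|K^{-1}u\|>1$.
\end{proof}

\emph{The limit of the bound.} Write $m=m_W$. Since $\sum_{j\le m}\kappa_j^{-2}\to0$, we have $\sum_{j\le m}\xi_j\xi_j'/\kappa_j\to\tau I_{2r}$ in probability. By (\ref{eq:Jdual}), $\P(J\geq r)\to\P(\chi^2_{2r}\leq(1-\tau)_+b)$. So $J$ converges in law to a Poisson variable with mean $(1-\tau)_+b/2$, which gives the limit of $\bar\pi$. For $\tau\geq1$ the constant test $\phi=\alpha$ attains it. Assume $\tau<1$ from now on.

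\emph{The test.} Let $\nu_1\geq\ldots\geq\nu_m$ be the eigenvalues of $T'T$, and $u_j$ the coordinates of $S$ along the left singular vectors of $T$. Taking a Schur complement, as in \citet{Londschien}, shows that $\hk_p$ is the root in $[0,\nu_m)$ of
\begin{equation}
q=x\Big(1+\sum_{j=1}^m\frac{u_j^2}{\nu_j-x}\Big).\label{eq:secular}
\end{equation}
The right side increases in $x$. Let $\rho(x;\nu)$ be the probability that a $\chi^2_d$ variable exceeds it, when the $u_j$ are independent standard normal. Under $H_0$ this is the conditional survival function of $\hk_p$ given $T$, so $\rho(\hk_p;\nu)$ is conditionally uniform. Moreover, $\rho$ increases in each $\nu_j$, and $\hk_j\geq\nu_j\geq\hk_{j+1}$ by interlacing. Hence the test that rejects when $\rho(\hk_p;\hk_1,\ldots,\hk_m)\leq\alpha$ has conditional level $\alpha$.

\emph{Its power.} We first show that $\hk_m\to\infty$ in probability. After rotations, $\Xi$ has an $m\times m$ submatrix $A=K+N$ with $K=\diag(\sqrt{\kappa_1},\ldots,\sqrt{\kappa_m})$. Its smallest singular value $s$ satisfies $s^2\leq\hk_m$. Choose $\epsilon>0$ with $(1+\epsilon)\tau<1$, and let $N_1$ be an independent copy of $N$. Apply Lemma \ref{lem:sign} unconditionally, and then conditionally on $A$:
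\[
\P\big((1+\epsilon)\|K^{-1}u\|^2<1\big)=\E\sgn\det(A+\sqrt\epsilon N_1)\leq\P(\epsilon\chi^2_1<s^2),
\]
with $\chi^2_1$ independent of $s$. The left side tends to one, so $s\to\infty$ in probability.

Now use the representation of Proposition \ref{prop:rep}. There the $u_j$ are independent standard normal given $T$, and $q\sim\chi^2_{d+2J}$ converges in law to a continuous distribution. Interlacing with a $2\times2$ principal submatrix gives $\hk_m\leq\nu_m+u_m^2+q$. Hence $\nu_m\to\infty$, and $\hk_p/\nu_m\leq q/\nu_m\to0$, in probability.

Put $w=1+\sum_j1/\nu_j$. The conditional variance of $\sum_ju_j^2/\nu_j$ is at most $2w/\nu_m$, so (\ref{eq:secular}) gives $q=\hk_pw(1+o_p(1))$. By interlacing, $1+\sum_{j\le m}1/\hk_j$ lies between $w-1/\nu_m$ and $w$. By the same variance bound, the right side of (\ref{eq:secular}) at $x=\hk_p$, with $\hk_j$ in place of $\nu_j$ and fresh normal variables in place of the $u_j$, is $q(1+o_p(1))$. Therefore $\rho(\hk_p;\hk_1,\ldots,\hk_m)$ differs by $o_p(1)$ from the $\chi^2_d$ tail probability at $q$. The power is thus $\P(q>\chi^2_{d,1-\alpha})+o(1)=\bar\pi+o(1)$. \qed

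\subsection{Proof of Theorem \ref{thm:info}}
\label{app:info}

Fix a mean $\mu$ and work in $L^2(P_\mu)$. The likelihood ratios $\ell_A=dP_A/dP_\mu$ depend continuously on $A$, and
\[
\langle\ell_A,\ell_{\tilde A}\rangle=\exp\langle A-\mu,\tilde A-\mu\rangle .
\]
The null means are dense in $\C$. So the square integrable moment functions form the orthogonal complement of $\{\ell_A:A\in\C\}$. Let $Q$ be the orthogonal projection onto this complement.

\begin{lem}\label{lem:proj}
Let $A=(\M,\M_X)$ be any mean, and let $\kappa$ be the eigenvalues of $\M'\M$. Then $\|Q\ell_A\|^2=e^{\|A-\mu\|^2}B(\kappa)$.
\end{lem}
\begin{proof}
We must show that $B(\kappa)$ is the squared distance from $\ell_A/\|\ell_A\|$ to the closed span of $\{\ell_{\tilde A}:\tilde A\in\C\}$. This distance is determined by the inner products of the normalised likelihood ratios, which are $\exp(-\|A-\tilde A\|^2/2)$. The vectors $\chi(\M)\otimes\chi(\M_X)$ have the same inner products, where
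\[
\chi(\M)=e^{-\|\M\|^2/2}\bigoplus_{r\geq0}\M^{\otimes r}/\sqrt{r!}.
\]
Since $\M_X$ is unrestricted in $\C$, we need the distance from $\chi(\M)$ to the closed span $\mathcal{S}$ of $\{\chi(\M_0):\rank\M_0<p\}$. Replacing $\M_0$ by $t\M_0$ and differentiating at $t=0$ shows that $\mathcal{S}=\bigoplus_r\mathcal{S}_r$, where $\mathcal{S}_r$ is the span of the $\M_0^{\otimes r}$.

We now use Schur-Weyl duality and the Cauchy decomposition \citep[Theorem 6.3 and Exercise 6.11]{FH}. The $r$th symmetric power of $\R^{k\times p}$ is the orthogonal sum of subspaces $\mathcal{H}_\lambda$, indexed by the partitions of $r$ with at most $p$ parts. These subspaces are irreducible and pairwise inequivalent under $GL_k\times GL_p$. The component of $\M^{\otimes r}$ in $\mathcal{H}_\lambda$ is $\M^{\otimes r}\mathsf{P}_\lambda$, where $\mathsf{P}_\lambda$ is the isotypic projection for the symmetric group acting on $(\R^p)^{\otimes r}$. Its squared norm is
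\[
\tr\big(\mathsf{P}_\lambda(\M'\M)^{\otimes r}\big)=f^\lambda s_\lambda(\kappa),
\]
where $s_\lambda$ is the Schur polynomial and $f^\lambda$ the number of standard tableaux of shape $\lambda$.

The space $\mathcal{S}_r$ is invariant under $GL_k\times GL_p$. It is therefore the sum of those $\mathcal{H}_\lambda$ to which it is not orthogonal. At nonnegative arguments, $s_\lambda$ is positive exactly when the number of positive arguments is at least the number of nonzero parts of $\lambda$. So $\mathcal{S}_r=\bigoplus_{\lambda_p=0}\mathcal{H}_\lambda$, and the squared distance is
\begin{equation}
e^{-\sum_j\kappa_j}\sum_{\lambda:\,\lambda_p>0}f^\lambda s_\lambda(\kappa)/|\lambda|!.\label{eq:schur}
\end{equation}

To evaluate this sum, we use the Robinson-Schensted correspondence \citep[Chs.~3 and 4]{Fulton}. It assigns a shape to each word $w_1\ldots w_r$ in the letters $1,\ldots,p$. The sum of $\kappa_{w_1}\cdots\kappa_{w_r}$ over the words of shape $\lambda$ is $f^\lambda s_\lambda(\kappa)$. The number of nonzero parts of the shape is the length of the longest strictly decreasing subsequence of the word.

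Let the letters arrive according to independent Poisson processes, letter $j$ at rate $\kappa_j$. The word formed by time 1 is $w_1\ldots w_r$ with probability $e^{-\sum_j\kappa_j}\kappa_{w_1}\cdots\kappa_{w_r}/r!$. Thus (\ref{eq:schur}) is the probability that this word contains $p,p-1,\ldots,1$ as a subsequence. Wait for the first $p$, then for the next $p-1$, and so on. The subsequence is present exactly when the total waiting time is at most 1. This time is distributed as $\sum_jE_j/\kappa_j$.
\end{proof}

\emph{Part (i).} Take $\mu=\mu(\delta,\eta)$. For a moment function, $\E_\mu\psi=\langle\psi,Q\ell_\mu\rangle$. By the Cauchy-Schwarz inequality, the maximum is $\|Q\ell_\mu\|^2=B(\kappa)$.

\emph{Part (ii).} Take $\mu=\mu(0,\eta)$ and $A_t=\mu(th,\eta)=\mu+tH$. In $L^2(P_\mu)$, $(\ell_{A_t}-1)/t$ converges to the score $\dot\ell=\langle H,D-\mu\rangle$. The derivative in (ii) is therefore $\langle\psi,Q\dot\ell\rangle$, and the maximum is $\|Q\dot\ell\|^2$. Since $\mu\in\C$, we have $Q1=0$. Write $\M_t$ and $\kappa(t)$ for the values at $A_t$. Lemma \ref{lem:proj} and integration over $E_p$ give
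\begin{equation}
\|Q\dot\ell\|^2=\lim_{t\to0}\ \frac1{t^2}\,\E\Big[1-\exp\Big\{-\kappa_p(t)\Big(1-\sum_{j<p}E_j/\kappa_j(t)\Big)_+\Big\}\Big].\label{eq:lim}
\end{equation}
If $\rank\Pi_W<m_W$, then $\kappa_p(t)=0$ and $\omega(\kappa)=0$, which proves the claim. Otherwise put $T_t=\M_tv_\perp$. Then
\[
\prod_{j=1}^p\kappa_j(t)=\det(T_t'T_t)\,\|M_{T_t}\M_tv\|^2,\qquad \M_tv=t\,(Z'Z)^{1/2}\Pi_Xh/\sqrt{\sigma_{\varepsilon\varepsilon}}.
\]
The matrix $T_0$ has the same column space as $(Z'Z)^{1/2}\Pi_W$, and $\det(T_0'T_0)=\prod_{j<p}\kappa_j$. Hence $\kappa_p(t)/t^2\to h'\I h$. By dominated convergence, (\ref{eq:lim}) equals $\omega(\kappa)h'\I h$. \qed

\subsection{Proof of Theorem \ref{thm:valid}}
\label{app:valid}

\emph{The slope of a similar test.} Fix a null point and keep the notation of the last proof. We claim that $Q\dot\ell=S'b(T,\Xi_X)$ for some vector function $b$.

The score is the sum of a linear function of $S$ and a centred linear function of $(T,\Xi_X)$. The latter is a derivative of $\ell_A$ along a line in $\C$, so $Q$ annihilates it. For $a\in(0,1)$, let $O_a$ be the Ornstein-Uhlenbeck operator that replaces $S$ by $aS+\sqrt{1-a^2}\,u$ and averages over $u\sim\N(0,I_k)$. It is self-adjoint, and its eigenspace for the eigenvalue $a$ consists of the functions $S'b(T,\Xi_X)$. It maps $\ell_A$ to the likelihood ratio in which the mean of $S$ is multiplied by $a$. This operation preserves $\C$. So $O_a$ commutes with $Q$, and the claim follows.

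A similar test $\phi$ satisfies (\ref{eq:cond}) with equality, and $\phi-\alpha$ is a moment function. The Neyman-Pearson lemma, applied given $(T,\Xi_X)$, and Theorem \ref{thm:info}(ii) yield
\begin{equation}
\E[\phi\,\dot\ell\,]=\E[(\phi-\alpha)S'b]\leq\varphi(z_{1-\alpha})\,\E\|b\|\leq\varphi(z_{1-\alpha})\sqrt{\omega(\kappa)h'\I h}.\label{eq:slope}
\end{equation}

\emph{Part (i).} Write $\pi_t(\phi)$ for the average power. Uniformly over all tests,
\[
\pi_t(\phi)=\pi_0(\phi)+t\,\dot\pi(\phi)+O(t^2),\qquad\dot\pi(\phi)=\int\E_{0,\eta}[\phi\,\dot\ell\,]\,dF .
\]
Take $t_i\downarrow0$ and level $\alpha$ tests $\phi_i$ within $o(t_i)$ of the supremum. The constant test is available, so we may assume $\pi_{t_i}(\phi_i)\geq\alpha$. Along a subsequence, $\phi_i$ converges weak-$*$ in $L^\infty$ to a test $\phi$ of level $\alpha$. Both $\pi_0$ and $\dot\pi$ are weak-$*$ continuous, and so $\pi_0(\phi)=\alpha$. Hence $\E_{0,\eta}\phi=\alpha$ on the support of $F$. By analyticity this holds for all $\eta$, so $\phi$ is similar. Since $\pi_0(\phi_i)\leq\alpha$,
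\[
\pi_{t_i}(\phi_i)\leq\alpha+t_i\dot\pi(\phi)+o(t_i)=\pi_{t_i}(\phi)+o(t_i).
\]
Now apply (\ref{eq:slope}). Every sequence $t_i$ has such a subsequence, which proves (i).

\emph{Part (ii).} Take $\M$ diagonal with entries $\sqrt{\kappa_j}$. The power of an eigenvalue test is an even function of the last entry. Uniformly over such tests, it therefore equals
\[
\E\phi+\tfrac12\kappa_p\,\E[\phi\,(\Xi_{pp}^2-1)]+O(\kappa_p^{3/2}),
\]
with expectations taken at $\kappa_p=0$. The eigenvalue tests form a weak-$*$ closed set. Repeat the argument of (i) with $\kappa_p$ in the role of $t$. Along a subsequence, the supremum is at most the average power of one similar eigenvalue test, plus $o(\kappa_p)$. Theorem \ref{thm:power} applies to that test. \qed

\subsection{Proof of Theorem \ref{thm:many}}
\label{app:many}

Let $P_F=\int P_{\mu(0,\eta)}dF$, and let $\mathcal{U}_F$ be the set of moment functions in $L^2(P_F)$. Under the joint null law of $(\eta,D)$, put $\dot\ell_F=\E(\dot\ell\mid D)$, where $\dot\ell$ is the score for $\delta$. The ratio in (\ref{eq:IF}) is $\langle\psi,\dot\ell_F\rangle^2/\|\psi\|^2$ in $L^2(P_F)$.

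\begin{lem}\label{lem:dense}
For every $F$ with compact support, the functions $\psi_f$ with $f\in\bigcup_L\mathcal{P}_L$ are dense in $\mathcal{U}_F$.
\end{lem}
\begin{proof}
Let $\psi\in\mathcal{U}_F$ and $f(A)=\E_A\psi$. Regard $F$ as a distribution of the mean $A$, with average $\bar\mu$. For $a\in[1/2,1)$, put $b=(1-a)\bar\mu/a$ and define
\begin{align*}
O_a\psi(x)&=\E\,\psi\big(\bar\mu+a(x-\bar\mu)+\sqrt{1-a^2}\,N\big),\\
U_a\psi(x)&=\psi(x-2b)\exp\big(\langle b,x-\bar\mu\rangle-\|b\|^2\big),
\end{align*}
where $N$ is standard normal.

Both operators are bounded on $L^2(P_F)$, uniformly in $a$. For $U_a$ this follows from $\E_A(U_a\psi)^2=e^{2\langle b,A-\bar\mu\rangle}\E_A\psi^2$. For $O_a$, we have $\E_A(O_a\psi)^2\leq\E_{\bar\mu+a(A-\bar\mu)}\psi^2$. Put $k_F(x)=\int e^{\langle A-\bar\mu,x-\bar\mu\rangle}dF$. By Jensen's inequality, $k_F\geq1$, and the density of $\int P_{\bar\mu+a(A-\bar\mu)}dF$ relative to $P_{\bar\mu}$ is at most $k_F^a\leq k_F$. As $F$ has compact support, $k_F$ is at most a constant times $dP_F/dP_{\bar\mu}$.

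As $a\uparrow1$, $U_aO_a$ converges to the identity on continuous functions of compact support, by dominated convergence. By the uniform bound, $U_aO_a\psi\to\psi$ in $L^2(P_F)$. It remains to approximate $U_aO_a\psi$ for fixed $a$. Its mean function is
\[
g(A)=\exp\big(\langle b,A-\bar\mu\rangle-\|b\|^2/2\big)\,f(aA).
\]
This vanishes on the cone $\C$, and so does each homogeneous term $g_r$ of its Taylor series at zero.

Since $\psi\in L^2(P_\mu)$ for some $\mu$, the Cauchy-Schwarz inequality gives $|f(A)|\leq c_1e^{\|A-\mu\|^2/2}$ for complex $A$. Thus $|g(A)|\leq c_2e^{c\|A\|^2}$ with $c<1/2$. Choose $s>1$ with $cs^2<1/2$. Cauchy's estimate gives $|g_r(A)|\leq c_2s^{-r}e^{cs^2\|A\|^2}$. By the isometry of \citet{Bargmann}, a statistic in $L^2(P_\mu)$ with mean function $g$ has second moment $\E|g(\mu+N_c)|^2$, where $N_c$ has independent standard complex normal entries. Applying this to the remainder $\sum_{r>L}g_r$ shows that $\sum_{r\leq L}\psi_{g_r}\to U_aO_a\psi$ in $L^2(P_\mu)$, uniformly over bounded $\mu$. The convergence therefore holds in $L^2(P_F)$.
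\end{proof}

\emph{Part (i).} For bounded $g(\eta)$, put $\mathcal{A}g=\E(g\mid D)$. A function $\psi\in L^2(P_F)$ is orthogonal to all $\mathcal{A}g$ if and only if $\E_{0,\eta}\psi=0$ for $F$-almost every $\eta$. Since $F$ is spread and the mean is analytic, this is equivalent to $\psi\in\mathcal{U}_F$. Hence
\[
I(F)=\inf_g\|\dot\ell_F-\mathcal{A}g\|^2 .
\]
As $\dot\ell_F$ has mean zero, we may take $\int g\,dF=0$.

With $t=h/\sqrt G$, compare the alternative $\delta=t$, $\eta_g\sim F$, with the null $\delta=0$, $\eta_g\sim(1+tg)\,dF$. The tests have asymptotic level $\alpha$ under the latter. Both paths are differentiable in quadratic mean at $P_F$, with scores $\dot\ell_F$ and $\mathcal{A}g$ \citep[Lemma 25.34]{vdV}. By local asymptotic normality and the Neyman-Pearson lemma, the limiting power is at most $\Phi(h\|\dot\ell_F-\mathcal{A}g\|-z_{1-\alpha})$. Take the infimum over $g$.

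\emph{Part (ii).} Condition on the first $G_1$ samples and scale $\widehat w$ to unit length. Under $H_0$, the variables $\widehat w'\Psi_g$, $g>G_1$, are independent with mean zero. They are nonzero polynomials in normal variables. By compactness, their variances are bounded away from zero and their fourth moments are bounded, uniformly in $\widehat w$ and bounded $\eta_g$. Lyapunov's theorem and Chebyshev's inequality give the uniform $\N(0,1)$ limit of the test statistic.

Let $\Sigma_L=\E\,\Psi\Psi'$ and $\Gamma_L=\E\,\dot\Psi$ under $P_F$, and put $I_L(F)=\Gamma_L'\Sigma_L^{-1}\Gamma_L$. Under the alternative, the $\Psi_g$ are i.i.d.\ with mean $h\Gamma_L/\sqrt G+O(1/G)$ and second moment $\Sigma_L+o(1)$. If $\Gamma_L\neq0$, the unscaled $\widehat w$ converges in probability to $\Sigma_L^{-1}\Gamma_L$, and the statistic converges to $\N(h\sqrt{I_L(F)},1)$. If $\Gamma_L=0$, it converges to $\N(0,1)$ whatever $\widehat w$ is. Finally, $I_L(F)$ is the supremum in (\ref{eq:IF}) restricted to $\psi_f$ with $f\in\mathcal{P}_L$. It increases to $I(F)$ by Lemma \ref{lem:dense}.

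\emph{Part (iii).} By Theorem \ref{thm:info}(ii), the derivative in (\ref{eq:IF}) is at most $(\omega(\kappa)\,\I\,\E_{0,\eta}\psi^2)^{1/2}$ in absolute value. The Cauchy-Schwarz inequality gives the first claim. The product $\omega(\kappa)\I$ is continuous in $\eta$: where $\Pi_W$ loses rank, $\omega$ tends to zero and $\I$ stays bounded. So $\limsup I(F)$ is at most its value at $\eta_0$. For the converse, apply Lemma \ref{lem:dense} to the point mass at $\eta_0$. It gives a polynomial moment function whose ratio at $\eta_0$ is arbitrarily close to $\omega(\kappa)\I$. For that function, the ratio in (\ref{eq:IF}) converges to its value at $\eta_0$ as the support of $F$ shrinks. \qed

\end{document}
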